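# A SHORT PROOF OF NONLINEAR LAGRANGIAN DUALITY FOR MULTIOBJECTIVE OPTIMIZATION AND AN APPLICATION TO EXACT PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Yang proved that every infimum point of a constrained multiobjective problem with lower semicontinuous data and a nonnegative coercive objective is a supremum point of its nonlinear Lagrangian dual. We give a short, self-contained proof of this theorem. The approximating dual values are chosen directly in the objective space, so no Lagrangian subproblem has to be solved. The proof needs no semicontinuity of the function generating the Lagrangian, and it replaces coercivity by a weaker boundedness condition. The same device shows that uniform weak stability is equivalent to global exact penalization when the rank is one, or when the infimum points lie in a compact subset of the open positive orthant. For every rank other than one, an example shows that the unrestricted equivalence fails.

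**Key words.** multiobjective optimization, nonlinear Lagrangian, strong duality, infimum point, exact penalty

**AMS subject classifications.** 90C29, 90C46

## 1. Introduction and preliminaries

The ordinary Lagrangian of a nonconvex program may leave a duality gap. For scalar programs, the gap can be closed under mild assumptions by combining the objective and the constraints through a nonlinear increasing function [6, 10]. The role played there by lower semicontinuity of the perturbation function is explained in [12]. Whether a finite penalty parameter suffices is governed by calmness conditions; see [3, 11].

Huang and Yang [7] extended this theory to several objectives. Their main result is the strong duality theorem [7, Theorem 2.12]. Its proof first shows that a given infimum point is attained. It then restricts the Lagrangian subproblems to a ball, solves them with an external stability theorem from [13], verifies that the solutions remain efficient without the restriction, and passes to a limit. Further strong duality results appear in [8]; see also the monograph [4]. We have not had access to the full texts of [4, 8], so our comparison is with the proof in [7].

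In this paper, we prove the theorem without solving any subproblem. A dual value only has to be an undominated point of the *closure* of the range of the Lagrangian. Such a point can be found below any primal infimum point by minimizing the sum of the coordinates over a compact set. One passage to the limit then gives feasibility, primal attainment, and convergence of the dual values together. The argument also covers the second duality theorem of Huang and Yang [7, Theorem 2.13].

The ingredients are not new. Minimizing the coordinate sum over a lower section is a classical way to find efficient points [1]. See [2] for general existence theorems and [9, Remark 6] for weighted sums on the closure of a range. A version of our Lemma 2.2 is obtained in [7, Lemma 3.1] from the Hausdorff maximality principle, but it is used there for exact penalization and not for duality. Our multipliers and the final squeeze are those of [7], and they follow the usual convergence argument for exterior penalties [5]. Our contribution is to apply the lemma to the range of the Lagrangian, which makes the other steps unnecessary.

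Write $C=R^l_+$ and $e=(1,\dots,1)\in R^l$. Inequalities between vectors are componentwise. The set of *infimum points* of $Y\subseteq R^l$ is

$$\inf Y=\{z\in\operatorname{cl}Y:\ y\in Y\text{ and }y\le z\text{ imply }y=z\}.$$

We study the problem

$$\text{(MOP)}\qquad \inf_{x\in X} f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m.$$

As in [7], we assume throughout that $X\subseteq R^n$ is nonempty and closed, that $f=(f_1,\dots,f_l)$ maps $X$ into $C$, and that all $f_i$ and $g_j$ are real-valued and lower semicontinuous (l.s.c.). Let $X_0$ be the feasible set, and put $V(0)=\inf f(X_0)$. We write $g=(g_1,\dots,g_m)$, and $g^+$ for its componentwise positive part. The objective is *coercive* if $\max_i f_i(x)\to+\infty$ as $\|x\|\to\infty$ in $X$.

Section 2 contains the whole proof of strong duality. Section 3, which is not needed for that proof, treats exact penalization. Section 4 concludes.

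## 2. Nonlinear Lagrangians and strong duality

Let $p:C\times R^m\to R^l$ be increasing for the componentwise orders, and suppose that it satisfies the two conditions of [7]:

(A) for some constants $a_1,\dots,a_m>0$, we have $p(z,y)\ge z$ and $p(z,y)\ge a_jy_je$ for all $z$, $y$, and $j$;

(B) $p(z,0)=z$ for all $z\in C$.

In [7] the components of $p$ must also be l.s.c. We do not require this. For $x\in X$ and $d\in R^m_+$, the *nonlinear Lagrangian* and the *dual map* are

$$L(x,d)=p\big(f(x),d_1g_1(x),\dots,d_mg_m(x)\big),\qquad q(d)=\inf L(X,d).$$

By (A),

$$L(x,d)\ge f(x)\quad\text{and}\quad L(x,d)\ge a_jd_jg_j(x)e\qquad\forall x\in X,\ j=1,\dots,m. \tag{1}$$

If $x$ is feasible, monotonicity and (B) give $L(x,d)\le p(f(x),0)=f(x)$. Hence

$$L(x,d)=f(x)\qquad\forall x\in X_0. \tag{2}$$

DEFINITION 2.1 (see [7, Definition 2.2]). *We call $z$ a supremum point of the dual problem, and write $z\in\sup_{d\in R^m_+}q(d)$, if*

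(i) *$w\in q(d)$ and $z\le w$ imply $w=z$, for every $d\in R^m_+$;*

(ii) *$z$ is a limit of points $z^k\in q(d^k)$ with $d^k\in R^m_+$.*

LEMMA 2.2. *If $Y\subseteq C$ and $z\in\operatorname{cl}Y$, then some $w\in\inf Y$ satisfies $w\le z$.*

*Proof.* The set $K=\{y\in\operatorname{cl}Y:0\le y\le z\}$ is compact and contains $z$. Let $w$ minimize $y_1+\dots+y_l$ over $K$. A point $y\in Y$ with $y\le w$ and $y\ne w$ would lie in $K$ and have a smaller sum. Thus $w\in\inf Y$. □

THEOREM 2.3 (strong duality). *Assume that $X$ is bounded or $f$ is coercive. More generally, assume only that for each $z^*\in V(0)$ there is $\varepsilon>0$ such that*

$$S=\{x\in X:\ f(x)\le z^*+\varepsilon e,\ \ g_j(x)\le\varepsilon\ \ \forall j\}$$

*is bounded. Then*

$$V(0)\subseteq\sup_{d\in R^m_+}q(d).$$

*Proof.* Let $z^*\in V(0)$, and put $d^k=(k,\dots,k)$ for $k=1,2,\dots$. By (1) and (2), $f(X_0)\subseteq L(X,d^k)\subseteq C$. So Lemma 2.2 gives $z^k\in q(d^k)$ with $z^k\le z^*$. Since $z^k\in\operatorname{cl}L(X,d^k)$, there is $x^k\in X$ with $L(x^k,d^k)\le z^k+e/k$. By (1),

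$$f(x^k)-\frac ek\le z^k\le z^*,\qquad g_j(x^k)\le\frac{z_1^*+1}{ka_j}\quad\forall j. \tag{3}$$

Thus $x^k\in S$ for large $k$, and after passing to a subsequence we have $x^k\to x^*\in X$. Lower semicontinuity and (3) give $x^*\in X_0$ and

$$f_i(x^*)\le\liminf_k z_i^k\le\limsup_k z_i^k\le z_i^*\qquad\forall i.$$

Because $z^*\in V(0)$, this forces $f(x^*)=z^*$. Hence $z^k\to z^*$, which is (ii) of Definition 2.1. By (2), $z^*=L(x^*,d)\in L(X,d)$ for every $d$, so (i) holds by the definition of $q(d)$. □

*Remark* 2.1. 1. The bounded or coercive case is [7, Theorem 2.12].

2. In [7, Theorem 2.13] it is assumed instead that $\max_jg_j\ge m_1>0$ outside a ball. Then $S$ is bounded for $\varepsilon<m_1$, so that theorem is included.

3. The proof uses only (1) and (2). These also hold when $p$ is defined on $C\times R^m_+$ and $L$ is formed with $g^+$ in place of $g$. This covers the variants of both theorems in [7, Remark 2.5].

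*Remark* 2.2. The following parts of the proof in [7] are no longer needed:

- the separate subsequence argument showing that $z^*$ is attained;
- the external stability theorem and the semicontinuity of $L(\cdot,d)$ [7, Lemmas 2.9 and 2.10];
- the restriction to a ball and the argument that removes it;
- the proof of feasibility by contradiction, which minimizes $\max_jg_j$ over a compact set away from $X_0$.

The only addition is Lemma 2.2.

Theorem 2.3 applies even when the subproblem solutions on which the proof in [7] rests do not exist.

*Example* 2.1. Let $l=m=1$, $X=[0,1]$, $f(x)=1-\sqrt x$, and $g(x)=x$. Put $p(z,y)=z+\varphi(y)$, where $\varphi(y)=0$ for $y\le0$ and $\varphi(y)=2^{r+1}$ for $2^r\le y<2^{r+1}$, $r$ an integer. Then $y<\varphi(y)\le2y$ for $y>0$, and all assumptions of Theorem 2.3 hold.

Let $d\ge1$. The function $L(\cdot,d)$ decreases strictly just to the right of each point of $(0,1)$. It is at least $1$ at both endpoints, whereas $L(x,d)\le1-\sqrt x+2dx<1$ for small $x>0$. Therefore it has no minimizer.

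## 3. Stability and exact penalization

Fix $\gamma>0$. Let $L_\gamma$ be the nonlinear Lagrangian with components

$$L_{\gamma,i}(x,d)=\Big[f_i(x)^\gamma+\sum_{j=1}^m d_j^\gamma g_j^+(x)^\gamma\Big]^{1/\gamma},$$

and let $q_\gamma(d)=\inf L_\gamma(X,d)$. For $u\in R^m_+$, put

$$\|u\|_\gamma=\Big(\sum_j u_j^\gamma\Big)^{1/\gamma},\qquad X(u)=\{x\in X:g(x)\le u\},\qquad V(u)=\inf f(X(u)).$$

DEFINITION 3.1. *Let $Z\subseteq V(0)$. The problem* (MOP) *is $\gamma$-rank weakly stable on $Z$ if there are $\delta,M>0$ such that*

$$\min_i\,(z_i-v_i)\le M\|u\|_\gamma^\gamma \tag{4}$$

*whenever $z\in Z$, $u\in R^m_+$, $0<\|u\|_\gamma\le\delta$, and $v\in V(u)$. The function $L_\gamma$ is exact on $Z$ if there is $d^*\in R^m_+$ such that $Z\subseteq q_\gamma(d)$ for all $d\ge d^*$.*

For $Z=V(0)$, the first notion is the uniform weak stability of [7, Definition 3.2]. For a singleton, it is that of [7, Definition 3.4].

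Since $r\mapsto r^\gamma$ is convex or concave, the slope $(1-r^\gamma)/(1-r)$ lies between $1$ and $\gamma$ for $0\le r<1$. Consequently, for $0\le s<t$,

$$\min\{1,\gamma\}\,t^{\gamma-1}(t-s)\le t^\gamma-s^\gamma\le\max\{1,\gamma\}\,t^{\gamma-1}(t-s). \tag{5}$$

The next proof follows the plan of [7, Theorem 3.3], but keeps track of the factor $t^{\gamma-1}$.

THEOREM 3.2. *Let $Z\subseteq V(0)$ and $T=\{z_i^{\gamma-1}:z\in Z\cap\operatorname{int}C,\ 1\le i\le l\}$.*

(i) *If $T$ has an upper bound $\beta>0$ and* (MOP) *is $\gamma$-rank weakly stable on $Z$, then $L_\gamma$ is exact on $Z$.*

(ii) *If $T$ has a lower bound $\alpha>0$ and $L_\gamma$ is exact on $Z$, then* (MOP) *is $\gamma$-rank weakly stable on $Z$.*

*Proof.* We may assume that $Z\neq\emptyset$.

(i) Fix $x^0\in X_0$ and put $b=\max_if_i(x^0)$. Every $z\in V(0)$ has $\min_iz_i\le b$, since otherwise $f(x^0)$ would dominate it.

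Suppose that $t=\min_jd_j>b/\delta$ and $z\in Z\setminus q_\gamma(d)$. By (2), $z\in\operatorname{cl}L_\gamma(X,d)$. So some $x\in X$ satisfies $L_\gamma(x,d)\le z$ and $L_\gamma(x,d)\ne z$. Again by (2), $x$ is infeasible, that is, $u=g^+(x)\ne0$. Lemma 2.2 gives $v\in V(u)$ with $0\le v\le f(x)$. Then

$$0<t^\gamma\|u\|_\gamma^\gamma\le z_i^\gamma-v_i^\gamma\qquad\forall i.$$

Hence $z\in\operatorname{int}C$ and $\|u\|_\gamma\le b/t<\delta$. Taking an index that attains the minimum in (4) and using (5), we get $t^\gamma\le\max\{1,\gamma\}\beta M$. Thus $Z\subseteq q_\gamma(d)$ whenever $\min_jd_j$ is large enough.

(ii) Choose $t>0$ with $Z\subseteq q_\gamma(t,\dots,t)$. Let $z\in Z$ and $u\in R^m_+$. No value of $L_\gamma(\cdot,(t,\dots,t))$ is below $z$ strictly in every component. Therefore

$$\min_i\,(z_i^\gamma-v_i^\gamma)\le t^\gamma\|u\|_\gamma^\gamma$$

for all $v\in f(X(u))$, and by continuity for all $v\in V(u)$. If $v_i\ge z_i$ for some $i$, then (4) is trivial. Otherwise $z\in\operatorname{int}C$, and (5) gives (4) with $M=t^\gamma/(\alpha\min\{1,\gamma\})$. □

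*Remark* 3.1. Both bounds on $T$ exist when $Z$ is a singleton, which proves [7, Theorem 3.5]. They exist for $Z=V(0)$ if $\gamma=1$, or if $V(0)$ lies in a compact subset of $\operatorname{int}C$. In these cases we recover the equivalence in [7, Theorem 3.3]. That theorem is stated with no such restriction, and in that form it fails for every $\gamma\ne1$.

*Example* 3.1. Let $\gamma\ne1$, $l=2$, $m=1$, and $X=\{2,3,\dots\}\times\{0,1\}$. With $c_k=k^{(1-\gamma)/2}$, define

$$f(k,0)=z^k=\Big(k,\ 1+\frac1k\Big),\qquad g(k,0)=0,$$

$$f(k,1)=y^k=\Big(k-\frac{c_k}{k^3},\ 1+\frac1{k+1}\Big),\qquad g(k,1)=k^{-3/\gamma}.$$

Note that $0<c_k/k^3<1$. The data are continuous, $f\ge e$ is coercive, and $V(0)=\{z^k:k\ge2\}$. Since $f(X)$ has no accumulation point, $V(u)\subseteq f(X(u))$. The only pairs $(z,v)\in V(0)\times f(X)$ with $z-v\in\operatorname{int}C$ are the pairs $(z^k,y^k)$, and

$$k^3(z^k-y^k)=\Big(c_k,\ \frac{k^2}{k+1}\Big). \tag{6}$$

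Let $\gamma>1$. If $y^k\in V(u)$, then $z_1^k-y_1^k\le k^{-3}\le u^\gamma$. So (4) holds on $V(0)$ with $M=1$. However, (5) and (6) give

$$k^3\big[(z_i^k)^\gamma-(y_i^k)^\gamma\big]\ge\min\Big\{k^{(\gamma-1)/2},\ \frac{k^2}{k+1}\Big\}\to+\infty,\qquad i=1,2.$$

For each fixed $d$, it follows that $z^k-L_\gamma((k,1),d)\in\operatorname{int}C$ for large $k$. Thus stability holds on $V(0)$, but exactness fails.

Let $\gamma<1$ and $d\ge1$. An inequality $L_\gamma((k,1),d)\le z^r$ would force $z^r-y^k\in\operatorname{int}C$, and hence $r=k$. By (5) and (6), it would then give

$$d^\gamma\le k^3\big[(z_1^k)^\gamma-(y_1^k)^\gamma\big]\le k^{(\gamma-1)/2}<1,$$

which is impossible. So $L_\gamma$ is exact on $V(0)$. On the other hand, for $u_k=k^{-3/\gamma}\to0$, Lemma 2.2 gives $v^k\in V(u_k)$ with $v^k\le y^k$. By (6), $\min_i(z_i^k-v_i^k)/u_k^\gamma\to+\infty$. Thus exactness holds on $V(0)$, but stability fails.

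## 4. Conclusions

We derived the strong duality theorem of Huang and Yang from one minimization of a linear function over a compact set and one convergent subsequence. The proof covers both of their strong duality theorems and does not use semicontinuity of $p$. The same lemma gives their pointwise exact penalization theorem for every rank and their global one for rank one. For other ranks the global equivalence needs an additional hypothesis, such as the bounds in Theorem 3.2.
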